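\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gc}{\gamma_{\rm c}}
\newcommand{\ab}{\bar{\alpha}}
\DeclareMathOperator{\rank}{rank}

\title{Dictionary Learning by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sakata and Kabashima found by the replica method that a planted dictionary with $N$ columns can be learned from $O(N)$ sparse combinations of them. We give a short rigorous proof that uses linear algebra, Hoeffding's inequality and transcendence degree. For signals of dimension $\alpha N\le N$ and coefficients of density $\rho<\alpha$, the sparsest factorization is exactly the planted one when the number of samples per dictionary column exceeds $\alpha/(\alpha-\rho)$. This threshold is sharp and lies below their estimate.
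\end{abstract}

\section*{Introduction}

Compressed sensing reconstructs a signal from few measurements by using a dictionary in which the signal is sparse. When no such dictionary is supplied, it has to be inferred from examples. This is the task of \emph{dictionary learning} (DL): given an $M\times P$ matrix $Y$ of $P$ samples, find an $M\times N$ dictionary $D$ and a sparse $N\times P$ matrix $X$ with $Y=DX$.

The result is meaningful only if it is essentially unique, so one asks how many samples uniqueness requires. Aharon, Elad and Bruckstein \cite{AEB} obtained a bound of $(k+1)\binom{N}{k}$ samples for $k$-sparse columns, which is exponential when $k$ is proportional to $N$. Further uniqueness theorems appear in \cite{HS,GH,CG}. For invertible square dictionaries, Spielman, Wang and Wright \cite{SWW} showed that $O(N\log N)$ random samples suffice. Sitharam, Tarifi and Wang \cite{STW} used rigidity theory to study local uniqueness when the support of $X$ is prescribed.

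The main result of Sakata and Kabashima \cite{SK1} is that $O(N)$ samples suffice at a fixed density of non-zero coefficients, provided $M/N$ is large enough and vanishing errors per element are tolerated. Their derivation extremizes a replica symmetric free energy over twelve parameters, and they note that its solutions are unstable against replica symmetry breaking. Later replica analyses of Bayesian learning \cite{SK2,KMZ,KKMSZ} placed the optimal threshold where the numbers of equations and unknowns agree. We know of no earlier rigorous proof of these predictions.

In this Letter, we prove exact learnability down to that threshold. A count of parameters shows that all rows of $Y$ but one already fix $X$ up to scaling and an algebraic ambiguity. The remaining row then identifies the row space of $X$, in which the planted rows are the sparsest vectors.

The last idea is taken from \cite{SWW}. The use of one spare dimension is modelled on Jord\'an's theorem that generic rigidity in $\R^{d+1}$ implies global rigidity in $\R^d$ \cite{J}; spare data play a similar role in matrix completion \cite{PBN}. The count itself rests on a linear-algebra version of comparison with an erasure channel \cite{PW}. No theorem from these works is needed below.

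\section*{Problem setting}

We use the model of \cite{SK1}, omitting an irrelevant factor $N^{-1/2}$. Fix $0<\rho<1$ and let $N\to\infty$ with $M/N\to\alpha>\rho$ and $P/N\to\gamma>0$. The planted matrices $D^0$ and $X^0$ are independent and uniformly distributed subject to $\|D^0\|^2=MN$ and $\|X^0\|_0=\|X^0\|^2=NP\rho$. Here $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_0$ counts non-zero entries. Given $Y=D^0X^0$, the learner solves
\begin{equation}
\min_{D,X}\|Y-DX\|^2\quad\text{subject to}\quad \|D\|^2=MN,\quad \|X\|_0=NP\theta,
\label{problem}
\end{equation}
where $\theta\ge\rho$.

A pair is \emph{equivalent} to the planted one if it equals $(D^0G^{-1},GX^0)$, where $G$ is a permutation matrix times an invertible diagonal matrix. An event holds \emph{typically} if its probability is at least $1-e^{-cN}$ for some $c>0$ and all large $N$. Put
\begin{equation}
\ab=\min(\alpha,1),\qquad \gc=\frac{\ab}{\ab-\rho}.
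\end{equation}

\medskip\noindent
\textbf{Theorem.} \emph{If $\gamma>\gc$, then typically every real factorization $Y=DX$ of the above dimensions with $\|X\|_0\le\|X^0\|_0$ is equivalent to the planted one. If $\gamma<\gc$, then typically there are inequivalent factorizations in which $X$ has the same support as $X^0$.}

\medskip
For $\theta=\rho$ the planted pair is feasible and has zero cost, so above $\gc$ the theorem identifies every minimizer of (\ref{problem}). For $\theta>\rho$ the learner must select the sparsest exact factorization. We will show that this qualification cannot be dropped.

\section*{Dimension counting approach}

It is enough to prove the theorem when $D^0$ has independent standard Gaussian entries and $X^0$ is \emph{Bernoulli--Gaussian}: its entries are independently standard Gaussian with probability $\rho$ and zero otherwise. Indeed, conditioning on $\|X^0\|_0=NP\rho$ and multiplying each matrix by a scalar gives the original model. The value $NP\rho$ is the mode of the binomial law and has probability at least $1/(NP+1)$, so typical events remain typical.

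Let $S$ be the support of $X^0$. Almost surely the entries of $D^0$ and the non-zero entries of $X^0$ are algebraically independent over $\Q$, because each of the countably many non-zero rational polynomials vanishes on a null set. We assume this throughout and use two standard facts.

\begin{itemize}
\item[(T1)] A field generated over $\Q$ by at most $\kappa$ numbers contains at most $\kappa$ algebraically independent numbers. If it contains $\kappa$ such numbers, it is algebraic over the field they generate \cite[Ch.~VIII]{Lang}.
\item[(T2)] If some rational polynomials have linearly independent gradients at one real point, then their values at any point with algebraically independent coordinates are algebraically independent. Indeed, the image of the polynomial map contains an open set, so the polynomials satisfy no non-zero polynomial relation.
\end{itemize}

\emph{Combinations of rows.} Let $Z$ be an $n\times p$ Bernoulli--Gaussian matrix with $n$ and $p$ of order $N$, and fix $\eta>0$. The following hold typically.
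\begin{itemize}
\item[(R1)] If $p\ge(1+\eta)n$, then $\rank Z=n$.
\item[(R2)] If $(1-\rho)p\ge(1+\eta)n$, then every combination $aZ$ with $\|a\|_0\ge2$ has more non-zero entries than any row of $Z$.
\end{itemize}

To prove them, let $a\ne0$ have support $I$, and scale one of its entries to $1$. Let $\Gamma(I)$ be the union of the supports of the rows indexed by $I$. Suppose that $aZ$ vanishes in $\nu$ columns of $\Gamma(I)$. In each of these columns we can solve for one non-zero entry of $Z$ in terms of $a$ and the other entries of that column. Thus all entries of $Z$ lie in a field generated by $\|Z\|_0-\nu+|I|-1$ numbers. By (T1), $\nu<|I|$, and hence
\begin{equation}
\|aZ\|_0>|\Gamma(I)|-|I|.
\label{cancel}
\end{equation}

Fix a small $\delta>0$ and an integer $r$ with $(1-\rho)^r\le\delta$. For a given $I$, the variable $|\Gamma(I)|$ is binomial with mean $(1-(1-\rho)^{|I|})p$. By Hoeffding's inequality and a union bound, it is typically within $\delta p$ of its mean for all sets of size $1$, $2$ or $r$. Bound $|\Gamma(I)|$ from below using a subset of size $2$ when $2\le|I|\le\delta p$, and a subset of size $r$ when $|I|>\delta p$. Then (\ref{cancel}) gives
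\begin{equation}
\|aZ\|_0\ge\min\{(2\rho-\rho^2)p,\ p-n\}-2\delta p\qquad\text{whenever }\|a\|_0\ge2 .
\end{equation}
Each single row has between $(\rho-\delta)p$ and $(\rho+\delta)p$ non-zero entries. Taking $\delta$ small yields (R1) and (R2). Since $\gc\ge1/(1-\rho)$, both apply to $X^0$ when $\gamma>\gc$.

\medskip
\emph{The number of independent observations.} Set $m=\min(M,N)-1$, and let $\R^S$ be the space of $N\times P$ matrices that vanish outside $S$. Consider the map $\Phi(D,X)=DX$ on $\R^{m\times N}\times\R^S$. It has $mN+|S|$ variables, of which $N$ are redundant because of scaling. Our central formula says that there is no further redundancy: for $\gamma>\gc$, typically there is a point at which
\begin{equation}
\rank d\Phi=\kappa,\qquad \kappa:=(m-1)N+|S|.
\label{rank}
\end{equation}
This is proved in the Appendix. By (T2), the first $m$ rows of $Y$ then contain $\kappa$ algebraically independent entries.

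\section*{Implications for the row space}

Let $\gamma>\gc$, and let $Y=DX$ be any real factorization with $\|X\|_0\le|S|$. No assumption is made on $D$ or on the support of $X$. Discard the zero rows of $X$ and the corresponding columns of $D$, leaving $N'\le N$ of each. Rescale so that every remaining row of $X$ has an entry equal to $1$.

The entries of $X$ and of the first $m$ rows of $D$ now lie in a field with at most
\[
mN'+|S|-N'\le\kappa
\]
generators. This field contains the first $m$ rows of $Y$. By (T1), the entries of $X$ are algebraic over the field generated by those rows. They are therefore algebraic over the field $F$ generated by $X^0$ and the first $m$ rows of $D^0$.

Row $m+1$ of $D^0$, which we call $d$, has not been used. Its entries are algebraically independent over $F$, and so also over the algebraic extension $F(X)$. By Gaussian elimination, $\ker X$ has a basis of vectors $w$ with entries in $F(X)$. Each satisfies $Yw=DXw=0$, and in particular
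\begin{equation}
d\,(X^0w)=0 .
\end{equation}
This is a linear relation among the entries of $d$ with coefficients in $F(X)$, so $X^0w=0$. Thus $\ker X\subseteq\ker X^0$. As $\rank X^0=N$ by (R1), we conclude that $N'=N$ and
\begin{equation}
X=GX^0\quad\text{for an invertible matrix }G.
\label{rowspace}
\end{equation}

\section*{Actual minimizers}

\emph{Success for $\gamma>\gc$.} Since $\det G\neq0$ in (\ref{rowspace}), there is a permutation $\pi$ with $G_{\pi(i),i}\ne0$ for all $i$. By (R2), row $\pi(i)$ of $X$ has at least as many non-zero entries as row $i$ of $X^0$, and strictly more if row $\pi(i)$ of $G$ has a second non-zero entry. The bound $\|X\|_0\le\|X^0\|_0$ therefore leaves exactly one non-zero entry in each row of $G$. Finally, $(DG-D^0)X^0=0$ gives $D=D^0G^{-1}$. This proves the first half of the theorem.

\medskip
\emph{Failure for $\gamma<\gc$.} Suppose first that $M\le N$, and consider $(D,X)\mapsto DX$ on $\R^{M\times N}\times\R^S$. By algebraic independence its differential has maximal rank at the planted pair, and hence constant rank nearby. The solutions of $DX=Y$ near that pair form a manifold of dimension at least $MN+|S|-MP$. Typically this is of order $N^2$, because $\ab+\rho\gamma-\ab\gamma>0$. All sufficiently close solutions have support $S$, while the pairs equivalent to the planted one form finitely many manifolds of dimension $N$. So inequivalent solutions exist.

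If $M>N$, write $D^0=E\bar D$, where $\bar D$ consists of the first $N$ rows of $D^0$ and $E$ is injective. Apply the same argument to $\bar DX^0$ and multiply by $E$. This completes the proof of the theorem.

\medskip
\emph{Comparison with the replica estimate.} Ref.~\cite{SK1} measures success by
\[
\epsilon_D=\frac{\|D-D^0\|^2}{MN},\qquad \epsilon_X=\frac{\|X-X^0\|^2}{NP}.
\]
Let $\theta=\rho$ and $\gamma>\gc$. Take any minimizer of (\ref{problem}) and fix its free scales by giving each column of $D$ length $\sqrt M$. Write $D^0_i$ for the columns of $D^0$ and $x_i$ for the rows of $X^0$, and put $s_i=\|D_i^0\|/\sqrt M$. After matching order and signs, the theorem says that $D$ has columns $D_i^0/s_i$ and $X$ has rows $s_ix_i$. Both errors are therefore at most $\max_i(s_i-1)^2$, which tends to zero in probability by concentration of the $\chi^2$ law.

The region of learnability obtained in \cite{SK1} is
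\begin{equation}
\alpha>\theta^{\rm F}_{\rm eff},\qquad
\gamma>\gamma_{\rm F}=\frac{\alpha}{\bigl(\sqrt\alpha-\sqrt{\theta^{\rm F}_{\rm eff}}\bigr)^2},
\qquad
\theta^{\rm F}_{\rm eff}=\theta+\sqrt{2/\pi}\,v\,e^{-v^2/2},
\label{replica}
\end{equation}
where a standard Gaussian exceeds $v$ with probability $\theta/2$. Since $\theta^{\rm F}_{\rm eff}\ge\rho$, the denominator is less than $\alpha-\rho$. Hence $\gamma_{\rm F}>\gc$ for $\alpha\le1$, and the theorem covers this whole region. It also covers $\rho<\alpha\le\theta^{\rm F}_{\rm eff}$, which was left open in \cite{SK1}.

Read as a statement about all minimizers, (\ref{replica}) needs two corrections. The following examples explain them and are not used in the proof of the theorem.

\medskip
\emph{An overestimated density, $\theta>\rho$.} The planted pair now lies only in the closure $\|X\|_0\le NP\theta$ of the feasible set. On that closure, the theorem shows that the sparsest minimizer is the planted pair up to equivalence, for every $\theta\ge\rho$ and $\gamma>\gc$. Other minimizers can be entirely wrong. Make the replacements
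\[
D_j^0\to D_j^0+ND_1^0\quad(j\ge2),\qquad x_1\to x_1-N\sum_{j\ge2}x_j .
\]
The product is unchanged, and at most $P=o(NP)$ non-zero entries are added. Every new column is asymptotically parallel to $D_1^0$, whose cosines with the other planted columns tend to zero uniformly. So $\epsilon_D\to2$ under every ordering and scaling with $\|D\|^2=MN$.

For $\alpha<1$ this example can also meet the equality $\|X\|_0=NP\theta$. Any $M$ columns of the new $D$ are independent, so every set of more than $M$ indices is the support of a vector in $\ker D$. The columns of $X$ typically have at most $M$ non-zero entries, and adding such a vector raises that number to any value from $M+1$ to $N$. Fill columns completely until the total first reaches or exceeds $NP\theta$. This takes order $N$ columns, so the excess, which is less than $N$, can be removed by filling them slightly less.

Thus a guarantee for all minimizers requires the correct sparsity. This is also the form, $\|X\|_0\le NP\rho$, in which Sakata and Kabashima restate their learning scheme in \cite{SK2}.

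\medskip
\emph{A tall dictionary, $\alpha>1$.} Here $\gc=1/(1-\rho)$, whereas $\gamma_{\rm F}\to1$ as $\alpha\to\infty$. In the range $1<\gamma<1/(1-\rho)$ even approximate recovery fails. Typically $X^0$ has rank $N$ and each $x_i$ has at most $N-2$ zeros. The row space therefore contains a vector $u_i\ne0$ that is orthogonal to $x_i$ and vanishes wherever $x_i$ does. For large $t$, the rows $x_i+tu_i$ form a basis of the row space and have support $S$, so they give an exact factorization.

The cosine of $x_i+tu_i$ with $x_i$ tends to zero as $t\to\infty$. Its cosine with any other $x_j$ is at most $\sqrt\rho+o(1)$ in absolute value, since the support of $x_i$ carries a fraction $\rho+o(1)$ of $\|x_j\|^2$, uniformly in $i\ne j$ with high probability. Hence $\epsilon_X\ge\rho(1-\rho)-o(1)$ under every ordering and scaling.

\section*{Summary and discussion}

We have proved that $O(N)$ samples determine a planted dictionary whenever $\alpha>\rho$, and that the critical sample ratio for uniqueness is $\ab/(\ab-\rho)$. Recovery is exact up to order and scale, and the probability of failure is exponentially small. For $\alpha\le1$ the threshold equals the value predicted for Bayesian learning in \cite{SK2}. Minimizing the number of non-zero coefficients therefore attains that value without knowledge of $\rho$.

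The argument is short because it never estimates the cost of a wrong solution or enumerates wrong supports. One rank computation on the planted support deals with all competitors. For the same reason, it gives neither an efficient algorithm nor a bound on sensitivity to noise. These questions, and the behavior at $\gamma=\gc$, are not addressed here.

\section*{Appendix: Derivation of eq.~(\ref{rank})}

We are free to choose the point at which the rank is evaluated, and we choose a block diagonal one. The condition $\gamma>\gc$ reads $\rho/\ab<1-1/\gamma$. Fix an integer $b>1/\ab$ and a number $\tau$ such that
\begin{equation}
\frac{\rho}{\ab-1/b}<\tau<1-\frac1\gamma .
\label{tau}
\end{equation}
Split the $N$ row indices and the $P$ column indices into $b$ consecutive groups each, as evenly as possible. Let $\tilde X\in\R^S$ agree with $X^0$ on the $b$ diagonal blocks and vanish elsewhere. In this Appendix, $D$ denotes the first $m$ rows of $D^0$. Any $m$ of its columns are independent.

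The kernel of $d\Phi$ at $(D,\tilde X)$ consists of the pairs $(A,B)\in\R^{m\times N}\times\R^S$ with
\begin{equation}
A\tilde X+DB=0 .
\label{kernel}
\end{equation}
It contains the $N$-dimensional space of pairs $(D\Lambda,-\Lambda\tilde X)$ with $\Lambda$ diagonal. To obtain (\ref{rank}), we show that typically it contains nothing else.

As $b$ is fixed, it suffices to treat one diagonal block $Z$. Let $I$ be its set of $n\sim N/b$ rows and $L$ its set of $p\sim\gamma n$ columns, and write $z_l$ for its columns. Let $S_l$ be the support of the whole column $l$ of $X^0$. For an index set $J$, write $D_J$ and $A_J$ for the corresponding column submatrices, and $U(J)$ for the column space of $D_J$. Eq.~(\ref{kernel}) implies
\begin{equation}
A_Iz_l\in U(S_l)\qquad(l\in L).
\label{block}
\end{equation}

\emph{One sample.} Condition on $D$ and $Z$. Pass to the quotient $Q=\R^m/U(I)$, of dimension $q=m-n$. Any $q$ columns of $D$ outside $I$ form a basis of $Q$. The image $V_l$ of $U(S_l)$ in $Q$ is spanned by the columns indexed by $R_l=S_l\setminus I$. The sets $R_l$ are independent of one another and of $D$ and $Z$; this is the purpose of the block diagonal choice. For every fixed subspace $W\subseteq Q$ we claim that
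\begin{equation}
\E\dim(W\cap V_l)\le\frac{\E|R_l|}{q}\dim W\le\tau\dim W .
\label{one}
\end{equation}

The second inequality holds for large $N$ by (\ref{tau}), since $\E|R_l|\le\rho N$. For the first, condition on $|R_l|=k$. The case $k\ge q$ is trivial. If $k<q$, draw a uniform $q$-subset $T$ of the indices outside $I$, and then draw $R_l$ as a uniform $k$-subset of $T$. In the basis indexed by $T$, choose a set $J\subseteq T$ of $\dim W$ coordinates that determine the vectors of $W$. Vectors of $V_l$ vanish outside $R_l$, so $\dim(W\cap V_l)\le|J\cap R_l|$. Given $T$, the right side has mean $(k/q)\dim W$. This proves (\ref{one}).

\medskip
\emph{All samples.} In the space $\mathcal H$ of linear maps $f:\R^I\to Q$, set
\[
K_l=\{f: f(z_l)\in V_l\}.
\]
We compare this constraint with one that is either erased or imposed in full. Using independent coins, let
\[
K'_l=\begin{cases}\mathcal H&\text{with probability }\tau,\\ \{f:f(z_l)=0\}&\text{with probability }1-\tau.\end{cases}
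\]
For a fixed subspace $K\subseteq\mathcal H$, put $W=\{f(z_l):f\in K\}$. The rank--nullity theorem and (\ref{one}) give
\begin{align*}
\E\dim(K\cap K_l)&=\dim K-\dim W+\E\dim(W\cap V_l)\\
&\le\dim K-(1-\tau)\dim W=\E\dim(K\cap K'_l).
\end{align*}
Replace the $K_l$ by the $K'_l$ one at a time, each time conditioning on the other constraints and taking $K$ to be their intersection. After averaging over $D$ and $Z$ as well, we obtain
\begin{equation}
\E\dim\bigcap_{l\in L}K_l\le\E\dim\bigcap_{l\in L}K'_l=q\,\E\,[\,n-\rank Z'\,],
\label{compare}
\end{equation}
where $Z'$ consists of the columns of $Z$ whose constraints were not erased.

Since $(1-\tau)\gamma>1$, the matrix $Z'$ typically has at least $(1+\eta)n$ columns for some fixed $\eta>0$. Given the coins it is Bernoulli--Gaussian, so (R1) makes the right side of (\ref{compare}) exponentially small. By Markov's inequality, typically $\bigcap_lK_l=\{0\}$. Every solution of (\ref{block}) then vanishes modulo $U(I)$. In other words, $A_I=D_IC$ for an $n\times n$ matrix $C$.

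\medskip
\emph{Inside the block.} By (\ref{tau}), $\rho+1/b<\ab$, so Hoeffding's inequality shows that typically $|I\cup S_l|\le m$ for every $l\in L$. The columns of $D$ indexed by $I\cup S_l$ are then independent. Column $l$ of (\ref{kernel}) reads $D_ICz_l+DB_l=0$, and hence $B_l$ equals $-Cz_l$ on $I$ and zero elsewhere.

As $B$ is supported in $S$, each row of $CZ$ is supported within the corresponding row of $Z$. This remains true if we add a multiple of the identity to $C$ so as to make all its diagonal entries non-zero. A non-zero off-diagonal entry would now contradict (R2), which applies to $Z$ because $(1-\rho)\gamma>1$. Thus $C$ is diagonal. Collecting the blocks gives $A=D\Lambda$ and $B=-\Lambda\tilde X$ with $\Lambda$ diagonal, which proves (\ref{rank}).

\begin{thebibliography}{99}

\bibitem{AEB} M.~Aharon, M.~Elad and A.~M.~Bruckstein, On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them, \emph{Linear Algebra Appl.} \textbf{416} (2006) 48--67.

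\bibitem{HS} C.~J.~Hillar and F.~T.~Sommer, When can dictionary learning uniquely recover sparse data from subsamples?, \emph{IEEE Trans. Inf. Theory} \textbf{61} (2015) 6290--6297.

\bibitem{GH} C.~J.~Garfinkle and C.~J.~Hillar, On the uniqueness and stability of dictionaries for sparse representation of noisy signals, arXiv:1606.06997.

\bibitem{CG} J.~E.~Cohen and N.~Gillis, Identifiability of complete dictionary learning, \emph{SIAM J. Math. Data Sci.} \textbf{1} (2019) 518--536.

\bibitem{SWW} D.~A.~Spielman, H.~Wang and J.~Wright, Exact recovery of sparsely-used dictionaries, COLT 2012, arXiv:1206.5882.

\bibitem{STW} M.~Sitharam, M.~Tarifi and M.~Wang, Combinatorial rigidity of incidence systems and application to dictionary learning, arXiv:1603.04109.

\bibitem{SK1} A.~Sakata and Y.~Kabashima, Statistical mechanics of dictionary learning, arXiv:1203.6178.

\bibitem{SK2} A.~Sakata and Y.~Kabashima, Sample complexity of Bayesian optimal dictionary learning, ISIT 2013, arXiv:1301.6199.

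\bibitem{KMZ} F.~Krzakala, M.~M\'ezard and L.~Zdeborov\'a, Phase diagram and approximate message passing for blind calibration and dictionary learning, ISIT 2013.

\bibitem{KKMSZ} Y.~Kabashima, F.~Krzakala, M.~M\'ezard, A.~Sakata and L.~Zdeborov\'a, Phase transitions and sample complexity in Bayes-optimal matrix factorization, arXiv:1402.1298.

\bibitem{J} T.~Jord\'an, Extremal problems and results in combinatorial rigidity, Hungarian--Japanese Symposium on Discrete Mathematics and Its Applications, 2017. The result is restated as Theorem~7.2 in T.~Jord\'an, X.~Liu and S.~Vill\'anyi, Degree sum conditions for graph rigidity, arXiv:2510.25689.

\bibitem{PBN} D.~L.~Pimentel-Alarc\'on, N.~Boston and R.~D.~Nowak, A characterization of deterministic sampling patterns for low-rank matrix completion, \emph{IEEE J. Sel. Top. Signal Process.} \textbf{10} (2016) 623--636.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu, Strong data-processing inequalities for channels and Bayesian networks, arXiv:1508.06025, Section~6.

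\bibitem{Lang} S.~Lang, \emph{Algebra}, revised 3rd edition (Springer, 2002).

\end{thebibliography}

\end{document}
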